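# On rates of distinguishability for convex sets without central symmetry

Claude

*Autonomous unpublished manuscript*

AMS subject classification: 62G10, 62G20, 62C20.

Keywords: uniform consistency, goodness of fit tests, two-sample tests, signal detection, difference body.

**Abstract.** Let $U$ be a convex set in $L_2(0,1)$, with alternatives separated from the hypothesis in the $L_2$-norm. We compare three problems: testing the least favourable simple hypothesis in $U$, the two-sample problem on $U$, and testing zero in the symmetrization $(U-U)/2$. We bound the separation radii of the last two problems in terms of the radius of the first. For every radius between $n^{-1/2}$ and $1/4$, a polytope attains the bound up to an absolute constant. In particular, if all simple hypotheses can be tested uniformly at the rate $n^{-a}$, then the other two problems can be solved at the rate $n^{-b}$, where $b=a/(2-2a)$ for $a\le 1/3$ and $b=1-1/(4a)$ for $1/3\le a\le 1/2$. For each $a<1/2$ we construct a compact convex set with exactly these rates, up to a logarithmic factor when $a=1/3$. The results hold in Gaussian white noise. They also hold for densities and Poisson intensities that have unit integral and lie between $1/2$ and $3/2$.

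## 1 Introduction

A nonparametric test can be uniformly consistent only if the alternatives are restricted. A whole ball is too large, as Le Cam [11] showed for densities and Ibragimov and Khasminskii [7] for signals. Ermakov [3] found the exact restriction for a bounded, convex, centrally symmetric set $U\subset L_2$. The hypothesis $f=0$ can be tested uniformly against $f\in U$, $\|f\|>\rho_n$, for some $\rho_n\to0$, precisely when $U$ is relatively compact. In [4] he replaced central symmetry by the condition that the hypothesis is an internal point of $U$, and noted that all internal points share one rate of distinguishability.

We ask how far central symmetry can be dropped when one cares about rates. A convex set and its symmetrization $U^{\rm sym}=(U-U)/2$ are relatively compact together. If $U$ is closed and bounded and has an internal point, the two sets also have the same rate in white noise (Proposition 2.1). For a general convex set a single hypothesis says little: the apex of a circular cone is tested at a rate free of the dimension [18]. So $U^{\rm sym}$ should be compared with the least favourable hypothesis in $U$. This comparison has a direct statistical meaning, because $U-U$ is the set of differences in the two-sample problem on $U$.

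For Hölder classes, Sobolev ellipsoids and bounded discrete distributions, the one-sample and two-sample rates coincide; see Arias-Castro, Pelletier and Saligrama [1] and Gerber and Polyanskiy [5]. For arbitrary distributions on $k$ points in total variation they differ, the sample sizes being $k^{1/2}$ and $k^{2/3}$ [15, 2]. That gap comes from unknown cell probabilities of very different orders, a mechanism which is absent in white noise. Jia and Polyanskiy [9] bounded the testing rate from below by means of the estimation rate, for orthosymmetric convex sets. On the geometric side, Rudelson [17] compared sections of $U-U$ with the parallel sections of $U$. We know of no earlier convex set on which the one-sample and two-sample rates differ in white noise.

The goal of this paper is to construct such sets and to determine the largest possible gap. In units of the noise level $n^{-1/2}$, a one-sample radius $R\ge1$ guarantees a two-sample radius $O(R^{3/2})$, and the exponent $3/2$ is sharp. In dimension $d$ the largest ratio of the two radii has order $d^{1/12}$. For power rates we find the optimal exponent. Thus the compactness criterion survives without symmetry when all hypotheses are considered, while the rate does not. We also show that, in white noise, a two-sample test may lose the full power $3/2$ by using only the difference of the observations.

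The norm $\|\cdot\|$ is that of $L_2(0,1)$ or the Euclidean norm. The letters $c,C$ denote positive constants, absolute unless stated otherwise.

## 2 Comparison of rates

### 2.1 Tests on a density

Let $X_1,\dots,X_n$ be independent with density $1+f$ on $(0,1)$, where $f$ belongs to a convex set
$$U\subset\mathbb F=\Big\{f:\ |f|\le 1/2,\ \int f=0\Big\}.$$
A test *succeeds* if its maximal type I and type II error probabilities add up to at most $1/2$.

For $u\in U$, let $r_n(U,u)$ be the infimum of all $\rho$ for which some test succeeds for
$$\mathbb H_0: f=u\qquad\text{versus}\qquad \mathbb H_1: f\in U,\ \|f-u\|>\rho .$$
Put
$$r_n=\sup_{u\in U}r_n(U,u),\qquad r_n^{\rm sym}=r_n(U^{\rm sym},0).$$
In the two-sample problem we have independent samples of size $n$ with parameters $f,g\in U$, and we test $f=g$ versus $\|f-g\|>\rho$. Let $r_n^{\rm two}$ be the corresponding infimum. A second sample from a known $u$ can be simulated, so $r_n\le r_n^{\rm two}$.

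**Theorem 2.1.** *For every convex $U\subset\mathbb F$ and all positive integers $m,n$,*
$$\max\{r_n^{\rm two},r_n^{\rm sym}\}\le C\Big(r_m+m^{1/2}n^{-1/4}r_m^{3/2}+m^{1/2}n^{-1/2}r_m\Big).\tag{2.1}$$

**Theorem 2.2.** *Let $m,n$ be positive integers and $n^{-1/2}\le\rho\le1/4$. There is a polytope $U\subset\mathbb F$ of dimension at most $C(n\rho^2)^2$ for which $r_n^{\rm two}\ge\rho$ and $r_n^{\rm sym}\ge\rho$, while the right-hand side of (2.1) is at most $C\rho$.*

Letting $n\to\infty$ in (2.1) shows that $r_n\to0$ implies $r_n^{\rm sym}\to0$. By [3], $U$ is then relatively compact, with no condition on internal points. Taking $m=n$ gives the following.

**Corollary 2.1.** *Let $U\subset\mathbb F$ be convex and $R=\sqrt n\,r_n$. Then*
$$\sqrt n\,\max\{r_n^{\rm two},r_n^{\rm sym}\}\le C(R+R^{3/2}).$$
*If $U$ has dimension $d\geq 1$, then $\max\{r_n^{\rm two},r_n^{\rm sym}\}\le Cd^{1/12}r_n$. Neither $3/2$ nor $1/12$ can be decreased.*

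For power rates define
$$b(a)=\frac{a}{2-2a}\quad\Big(0<a\le\frac13\Big),\qquad b(a)=1-\frac1{4a}\quad\Big(\frac13\le a\le\frac12\Big).$$
We have $b(a)<a$ for all $a<1/2$.

**Corollary 2.2.** *If $U\subset\mathbb F$ is convex, $0<a\le1/2$ and $r_n=O(n^{-a})$, then $r_n^{\rm two}$ and $r_n^{\rm sym}$ are $O(n^{-b(a)})$.*

**Theorem 2.3.** *For each $a\in(0,1/2)$, $a\ne1/3$, there is a compact convex set $U\subset\mathbb F$ with*
$$r_n\asymp n^{-a},\qquad r_n^{\rm two}\asymp r_n^{\rm sym}\asymp n^{-b(a)}.$$
*For $a=1/3$ there is such a set with $r_n=O(n^{-1/3}\log^{3/2}n)$ and $\min\{r_n^{\rm two},r_n^{\rm sym}\}\ge cn^{-1/4}$.*

To interpret $b(a)$, write $a=2s/(4s+1)$, which is Ingster's exponent for smoothness $s$ [8]. If $s\le1/2$, then $b(a)=s/(2s+1)$, the exponent of estimation. If $s\ge1/2$, then $b(a)=(4s-1)/(8s)$. For $s>1$ this is the exponent that Lepski and Spokoiny [12] found for testing on the Besov bodies $B^s_{1,q}$.

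### 2.2 Tests on a Poisson intensity

Now an observation of size $n$ is a Poisson process on $(0,1)$ with intensity $n(1+f)$, where $f\in U\subset\mathbb F$. The three radii are defined as before.

**Theorem 2.4.** *All statements of subsection 2.1 hold in the Poisson model, with the same examples.*

### 2.3 Signals in Gaussian white noise

Here an observation of size $n$ is the process
$$dY(t)=f(t)\,dt+n^{-1/2}dw(t),\qquad t\in(0,1).$$
We write $\langle Y,v\rangle=\int v\,dY$.

**Theorem 2.5.** *All statements of subsection 2.1 hold in white noise, with the same examples. Theorem 2.1 and its corollaries hold for every convex $U\subset L_2(0,1)$.*

Let $Y,Y'$ be the observations in the two-sample problem. Then $(Y-Y')/2$ is an observation of size $2n$ with signal in $U^{\rm sym}$. Hence the best test based on $Y-Y'$ has radius $2r_{2n}^{\rm sym}$, and $r_n^{\rm two}\le2r_n^{\rm sym}$. The sum $Y+Y'$ is independent of $Y-Y'$, yet discarding it can be very costly.

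**Theorem 2.6.** *Let $n^{-1/2}\le\rho\le1/4$. In white noise there is a polytope $U$ for which, with absolute constants,*
$$r_n\asymp r_n^{\rm two}\asymp\rho^{2/3}n^{-1/6},\qquad r_n^{\rm sym}\asymp r_{2n}^{\rm sym}\asymp\rho .$$

In white noise the examples can be moved isometrically into the closed span of the Rademacher functions. By Khintchine's inequality they then have the same radii for every $L_p$-distance, $1\le p<\infty$, up to constants depending on $p$. Inequality (2.1) is proved only for $p=2$.

### 2.4 Internal points

Following [4], call $u\in U$ *internal* if for each $f\in U$ there is $\lambda<0$ with $u+\lambda(f-u)\in U$. The next statement explains why we take the supremum over hypotheses.

**Proposition 2.1.** *(i) Let $U$ be closed, bounded and convex, with an internal point $u$. Then $u+\lambda U^{\rm sym}\subset U$ for some $\lambda\in(0,1]$. In white noise,*
$$\lambda r_n^{\rm sym}\le r_n(U,u)\le r_n\le r_n^{\rm two}\le2r_n^{\rm sym}.$$

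*(ii) There is a convex set $U\subset\mathbb F$ that has $0$ as an internal point and is not relatively compact, although $r_n(U,0)=O(n^{-1/2}\log^{3/4}n)$ in all three models.*

So the necessity of compactness in Theorems 2.1, 2.3 and 2.4 of [4] needs an additional assumption, such as closedness of $U$. A closed set with an internal point is already symmetric up to a constant factor.

## 3 Proof of Theorem 2.1

In this section and the next we treat the three models together, which also proves Theorems 2.4 and 2.5. In the Poisson and Gaussian models the size of an observation may be any positive number. Let $\sigma_n$ denote $r_n^{\rm sym}$ computed in white noise.

Since $\int f=0$, the Poisson process consists of a Poisson number of independent points with density $1+f$. Markov's and Chebyshev's inequalities give the following fact.

**(P)** A density sample of size $n$ reproduces a Poisson observation of size $n/20$. A Poisson observation of size $20n$ reproduces a density sample of size $n$. Each simulation fails with probability at most $0.06$.

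We begin with the standard quadratic test.

**Lemma 3.1.** *In white noise, let $Q\ge0$ be an operator of finite rank and $\tau=\|Q\|_{HS}/n$. There is a test of $f=u$ versus $\langle Q(f-u),f-u\rangle>30\tau$ with both errors at most $1/5$. Consequently, if*
$$\|f-u\|^2\le\langle Q(f-u),f-u\rangle+\delta^2\quad\text{for all }f\in U,\tag{3.1}$$
*then $r_n(U,u)^2\le\delta^2+30\tau$.*

*Proof.* The statistic $\langle Q(Y-u),Y-u\rangle-\operatorname{tr}Q/n$ has mean $\mu=\langle Q(f-u),f-u\rangle$ and variance at most $2\tau^2+4\tau\mu$. Reject when it exceeds $4\tau$ and apply Chebyshev's inequality. ∎

The next lemma carries tests from white noise to the other two models.

**Lemma 3.2.** *Suppose that in white noise of size $n$ some test succeeds for $0$ versus a set $A$. Then, in the density and Poisson models of size $n$, some two-sample test succeeds for $f=g\in\mathbb F$ versus $f,g\in\mathbb F$, $(f-g)/200\in A$.*

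*Proof.* The models are dominated, so the set of tests is weak\* compact. It is therefore enough to consider finitely many pairs $(f,g)$.

Let $e=(e_1,\dots,e_d)$ be an orthonormal basis of the span of their differences; these functions are bounded. To each pair attach the vector $z\in\mathbb R^d$ of coordinates of $\sqrt n(f-g)/200$. By sufficiency, the given test may be taken to be a function of $z+\xi$, where $\xi\sim N(0,I_d)$.

Approximate this function by a polynomial $p$ in $L_2$ of the finitely many Gaussian laws involved, and put $B(z)=\mathbf E\,p(z+\xi)$. We can arrange that $B(z)\ge B(0)+0.4$ for the alternatives and that, for all our $z$,
$$\sum_{j\ge1}\frac{\|\nabla^jB(z)\|^2}{j!}=\operatorname{Var}p(z+\xi)\le1 .\tag{3.2}$$
The equality is Parseval's identity for the Hermite expansion.

Regard two Poisson observations of size $N=n/20$ as one process on $(0,1)\times\{\pm\}$ with intensity measure $\nu$. Put $\psi(t,\pm)=\pm\sqrt n\,e(t)/(200N)$. Since $2+f+g\le3$,
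$$\int\psi\,d\nu=z,\qquad\int\psi\psi^{\top}d\nu\preceq\tau I_d,\qquad\tau=\frac{3n}{200^2N}=0.0015 .$$
Define
$$T=\sum_{j\ge0}\frac1{j!}\sum_{y_1,\dots,y_j}\nabla^jB(0)[\psi(y_1),\dots,\psi(y_j)],$$
where the inner sum runs over ordered tuples of distinct points of the process.

Let $D_y$ denote the increment caused by adding the point $y$. The formula for factorial moments gives
$$\mathbf ET=B(z),\qquad \mathbf ED_{y_1}\cdots D_{y_j}T=\nabla^jB(z)[\psi(y_1),\dots,\psi(y_j)].$$
By [10, Theorem 1.1], every square integrable Poisson functional satisfies
$$\operatorname{Var}T=\sum_{j\ge1}\frac1{j!}\int(\mathbf ED_{y_1}\cdots D_{y_j}T)^2\,d\nu^j .$$
The $j$-th integral is at most $\tau^j\|\nabla^jB(z)\|^2$, so (3.2) gives $\operatorname{Var}T\le\tau$.

The test rejecting for $T>B(0)+0.2$ has both errors below $0.04$. By (P), in the density model both errors are below $0.16$. ∎

The sets $U^{\rm sym}$ and $U-u$ are convex and contain $0$. Lemma 3.2 and the remark before Theorem 2.6 therefore give, in all three models,
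$$\max\{r_n^{\rm two},r_n^{\rm sym}\}\le200\,\sigma_n .\tag{3.3}$$
Likewise, $r_n(U,u)$ is at most $200$ times its value in white noise.

It remains to bound $\sigma_n$. The key point is that $k$ undetectable signals can be added so that their norms grow like $\sqrt k$, while the mean of a given Lipschitz statistic grows only by $O(k)$. This forces a large entropy at the finer scale $\rho/\sqrt k$.

**Lemma 3.3.** *Let $0<\rho<\sigma_n$ and $h=n\rho^2$. Let $k$ be an integer with $1\le k\le10^{-4}h$, and put $\delta=\rho/\sqrt k$. Then $U^{\rm sym}$ contains at least $e^{kh/100}$ points of norm at most $2\delta$ with mutual distances greater than $\delta/4$.*

*Proof.* Put $K=\sqrt n\,U^{\rm sym}$ and rescale the observation to $Y=x+\xi$, where $x\in K$ and $\xi$ is standard white noise. No test succeeds for $x=0$ versus $x\in K$, $\|x\|>\sqrt h$.

Let $\ell=\sqrt{kh}$, so that $k\le\ell/100$ and $\ell\le h/100$. Let $\mathcal N$ be a maximal subset of $\{v\in kK:\|v\|\le2\ell\}$ with mutual distances greater than $\ell/4$. We may assume that it is finite. Define
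$$F(y)=\max_{v\in\mathcal N}\frac{\langle y,v\rangle}{2\ell},\qquad G(x)=\mathbf EF(x+\xi).$$
The function $G$ is convex, and $G(0)\le\sqrt{2\log|\mathcal N|}$. The Gaussian Poincaré inequality gives $\operatorname{Var}F(x+\xi)\le1$.

We claim that for every $z$ there is $x\in K$ with
$$\|x\|=\sqrt h,\qquad G(z+x)\le G(z)+6,\qquad|\langle x,z\rangle|\le6\|z\| .\tag{3.4}$$
Consider the test that rejects if $F(z+Y)>G(z)+3$ or $|\langle Y,z\rangle|>3\|z\|$. Its type I error is at most $2/9$. Its type II error is at most $1/9$ at every $x$ violating one of the two inequalities in (3.4). The test cannot succeed, so some $x\in K$ with $\|x\|>\sqrt h$ satisfies both inequalities. Shrinking $x$ to norm $\sqrt h$ preserves them, by convexity of $G$. This proves the claim.

Start from $z_0=0$ and put $z_j=z_{j-1}+x_j$, where $x_j$ is given by (3.4) for $z=z_{j-1}$. As long as $\|z_{j-1}\|\le2\ell$,
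$$\big|\,\|z_j\|^2-\|z_{j-1}\|^2-h\,\big|\le24\ell\le0.24h .$$
By induction, $0.76\,\ell^2\le\|z_k\|^2\le1.24\,\ell^2$. Since $z_k\in kK$, some $v\in\mathcal N$ lies within $\ell/4$ of $z_k$. Hence
$$\frac\ell4\le\frac{\langle z_k,v\rangle}{2\ell}\le G(z_k)\le G(0)+6k\le\sqrt{2\log|\mathcal N|}+0.06\,\ell .$$
Thus $\log|\mathcal N|\ge kh/100$. It remains to divide $\mathcal N$ by $k\sqrt n$. ∎

We return from $U^{\rm sym}$ to $U$ by a counting argument in the spirit of Ruzsa's covering lemma.

**Lemma 3.4.** *Suppose that $U^{\rm sym}$ contains $M$ points of norm at most $2\delta$ with mutual distances greater than $\delta/4$. Then $U$ contains at least $\sqrt M$ points with mutual distances in $(\delta/12,5\delta]$.*

*Proof.* Write the points as $x_i=(f_i-g_i)/2$ with $f_i,g_i\in U$. Let $P$ be the convex hull of all the $f_i$ and $g_i$, and put $\eta=\delta/12$. Let $\Lambda$ be the largest size of a subset of $P$ with mutual distances in $(\eta,5\delta]$.

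Take a maximal set $\mathcal C\subset P$ with mutual distances greater than $4\eta$. The closed balls of radius $4\eta$ around its points cover $P$. The part of $P$ in each of them is covered by $\Lambda$ closed balls of radius $\eta$. So $P$ is covered by $\Lambda|\mathcal C|$ balls of radius $\eta$.

One of these balls contains $(g_i+y)/2$ for at least $M/\Lambda$ pairs $(i,y)$ with $y\in\mathcal C$. These pairs have distinct indices $i$, because for fixed $i$ different $y$ give points more than $2\eta$ apart. For the same pairs, the points
$$(f_i+y)/2=(g_i+y)/2+x_i$$
belong to $P$ and have mutual distances in $(\delta/4-2\eta,\,4\delta+2\eta]\subset(\eta,5\delta]$. Therefore $\Lambda\ge M/\Lambda$. ∎

The last auxiliary lemma finds a difficult hypothesis. For orthosymmetric sets in the Gaussian model, a bound of this kind with a logarithmic loss is in [9]. The proof below is the conditioning argument of Montanari [14] and of Raghavendra and Tan [16].

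**Lemma 3.5.** *If the convex set $U$ contains $M\ge2$ points with mutual distances in $(\delta,60\delta]$, then in all three models*
$$r_m\ge c\min\{\delta,\ (\log M)^{1/4}m^{-1/2}\}.$$

*Proof.* Contract the points towards one of them. We may then assume that $q=7200\,m\delta^2\le c_1\sqrt{\log M}$, where $c_1$ is a small absolute constant. For the density and Gaussian models we shall find $u\in U$ such that every test of $u$ versus $\|f-u\|>\delta/2$ has errors adding up to at least $0.8$. The Poisson case follows from this, applied with $20m$, and from (P).

Let $D(f,g)$ be the Kullback–Leibler divergence for an observation of size one. In both models $D(f,g)\le2\|f-g\|^2$, so $mD(f,g)\le q$ on the convex hull of our points. If $\log M\le20$, then $q\le1/50$, and Pinsker's inequality for two of the points suffices.

Let $\log M>20$, and let $f$ be uniformly distributed on the $M$ points. Observe data of growing size $t$. Let $u_t\in U$ be the posterior mean, let $I(t)$ be the mutual information between $f$ and the data, and put $e(t)=\mathbf ED(f,u_t)$. The function $e$ is nonincreasing, because the posterior mean minimizes the expected divergence.

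For densities, $I(t+1)-I(t)=e(t)$. In white noise, $I'(t)=\frac12\mathbf E\|f-u_t\|^2=e(t)$ by [6]. In both cases
$$m\,e(t+m)\le I(t+m)-I(t)\le m\,e(t)\le q .$$
Let $\Pi_t$ be the law of a new observation of size $m$ when $f$ is drawn from the posterior at time $t$. Let $\mathbf P_{u_t}$ be its law under $u_t$. Then
$$\mathbf E\,\mathrm{KL}(\Pi_t\|\mathbf P_{u_t})=m\,e(t)-\big(I(t+m)-I(t)\big)\le m\,e(t)-m\,e(t+m).$$
Sum this over $t=0,m,\dots,(J-1)m$, where $J=\lceil50q\rceil$. For one of these $t$,
$$\mathbf E\,\mathrm{KL}(\Pi_t\|\mathbf P_{u_t})\le\frac1{50},\qquad I(t)\le50q^2\le\frac{\log M}{20}.$$

By Pinsker's inequality, the expected total variation distance between $\Pi_t$ and $\mathbf P_{u_t}$ is at most $0.1$. By Fano's inequality,
$$\mathbf P(\|f-u_t\|\le\delta/2)\le\frac{I(t)+\log2}{\log M}\le0.1 .$$
So for some realization of the data, the total variation distance and the posterior probability of $\|f-u_t\|\le\delta/2$ add up to at most $0.2$. Take this value of $u_t$ as $u$. ∎

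*Proof of Theorem 2.1.* Let $0<\rho<\sigma_n$ and $h=n\rho^2$. We show that
$$r_m\ge c\min\big\{\rho,\ \rho^{2/3}n^{1/6}m^{-1/3},\ \rho\,n^{1/2}m^{-1/2}\big\}.\tag{3.5}$$
Solving this for $\rho$ and using (3.3) gives (2.1).

If $h<10^4$, apply Lemma 3.5 to two points of $U$ at distance $2\rho$. This gives $r_m\ge c\min\{\rho,m^{-1/2}\}$, which implies (3.5).

If $h\ge10^4$, Lemmas 3.3–3.5 give
$$r_m\ge c\min\{\rho k^{-1/2},\ (kh)^{1/4}m^{-1/2}\}$$
for integers $1\le k\le10^{-4}h$. After a change of $c$, this holds for all real $k\in[1,h]$. The two terms are equal at $k_*=(m\sqrt h/n)^{2/3}$. Choose the point of $[1,h]$ nearest to $k_*$. The cases $k_*<1$, $1\le k_*\le h$ and $k_*>h$ give the three terms of (3.5). ∎

*Proof of the corollaries.* The first inequality of Corollary 2.1 is (2.1) with $m=n$. Call its left-hand side $S$. In dimension $d$, Lemma 3.1 and (3.3) give $S\le Cd^{1/4}$. If $R\le1$, then $S\le CR$. If $R>1$, then $R\ge cS^{2/3}$, so $S/R\le CS^{1/3}\le Cd^{1/12}$. For sharpness, take $m=n$ and $n\rho^2\to\infty$ in Theorem 2.2. There $R\le C(n\rho^2)^{1/3}$ and $S\ge(n\rho^2)^{1/2}$.

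For Corollary 2.2, let $n\asymp m^{2-2a}$ if $a\le1/3$ and $n\asymp m^{2a}$ if $a\ge1/3$. Substitution in (2.1) gives
$$n^{b(a)}\max\{r_n^{\rm two},r_n^{\rm sym}\}\le C(y+y^{3/2}),\qquad y=m^ar_m ,\tag{3.6}$$
and the corollary follows. ∎

## 4 Proofs of Theorems 2.2 and 2.3

An element of our sets consists of a vector $\theta$ and of low-dimensional random images of an envelope $\pi\ge|\theta|$. When the hypothesis is known, a chi-squared test on an image verifies the envelope. This confines $\theta$, up to a small error, to a few known coordinates. In the two-sample problem the envelope is a nuisance parameter, and the data are too few to locate it.

### 4.1 The basic polytope

Fix $h=4^L\ge64$. For $0\le l\le L$, a *matrix of level $l$* has $2^h$ columns, $D_l=C_14^lh$ rows and entries $\pm D_l^{-1/2}$, and satisfies
$$\big|\,\|Wx\|-\|x\|\,\big|\le2^{-l}\|x\|_1\quad\text{for all }x.\tag{4.1}$$
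Such matrices exist by [13, Theorem 1.1]. That theorem implies that a matrix $A$ of independent random signs with $D$ rows satisfies, for every bounded set $T$,
$$\mathbf E\sup_{x\in T}\big|\,\|Ax\|-\sqrt D\|x\|\,\big|\le C\,\mathbf E\sup_{x\in T}|\langle\xi,x\rangle|,$$
where $\xi$ is a standard Gaussian vector. For the unit $\ell_1$-ball the right-hand side is at most $C\sqrt h$. So, if $C_1$ is a large enough power of $2$, random signs satisfy (4.1) with probability at least $1/2$.

Fix matrices $W_0,\dots,W_L$ of levels $0,\dots,L$. One further matrix $V$ of level $L$ will be chosen in Lemma 4.2.

We regard these matrices as maps into $L_2(0,1)$, placing $V$ on $(0,1/2)$ and all $W_l$ on $(1/2,1)$. For a matrix with $D$ rows, divide its half of the interval into $D$ equal cells. Identify $y\in\mathbb R^D$ with the function equal to $\sqrt{2D}\,y_j\varphi$ on the $j$-th cell, where $\varphi$ is a Rademacher function with zero mean on each cell. This identification is an isometry. By using faster and faster Rademacher functions for successive matrices, we make their ranges mutually orthogonal. Every column becomes a function of norm $1$ and zero integral, bounded by $\sqrt2$.

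For weights $\omega_l\ge0$ with $\sum_l\omega_l\le1$, define
$$K=\Big\{V\theta+\sum_{l=0}^L\omega_lW_l\pi\ :\ |\theta_i|\le\pi_i\ \text{for all }i,\ \ \sum_i\pi_i\le1\Big\}.$$
This is a polytope of dimension at most $Ch^2$. It contains $0$, and its elements are bounded by $\sqrt2$. Thus $\rho K\subset\mathbb F$ for $\rho\le1/4$. Denote the columns of $V$ by $v_i$ and those of $\sum_l\omega_lW_l$ by $w_i$.

**Lemma 4.1.** *Let $u\in K$ and $\omega_l>0$. There is a subspace $E$ of the sum of the ranges of our matrices, of dimension at most $C4^lh$, such that*
$$\|f-u\|\le3\omega_l^{-1}\|P_E(f-u)\|+10\cdot2^{-l}\quad\text{for all }f\in K.$$
*Here $P_E$ is the orthogonal projection onto $E$.*

*Proof.* Let $u$ and $f$ correspond to $(\theta^0,\pi^0)$ and $(\theta,\pi)$, and put $\Delta=\pi-\pi^0$. The set $A=\{i:\pi_i^0\ge4^{-l}\}$ has at most $4^l$ elements. Let $E$ be spanned by the $v_i$, $i\in A$, and by the ranges of $W_0,\dots,W_l$.

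Since $\|\Delta\|_1\le2$, inequality (4.1) gives
$$\|\Delta\|\le\omega_l^{-1}\|P_E(f-u)\|+2^{1-l},\qquad\|W_{l'}\Delta\|\le\|\Delta\|+2^{1-l}\quad(l'>l).$$
Let $y$ be the restriction of $\theta-\theta^0$ to the complement of $A$. There $|y_i|\le|\Delta_i|+2\pi_i^0$, and $\sum_{i\notin A}(\pi_i^0)^2\le4^{-l}$. Hence $\|y\|\le\|\Delta\|+2^{1-l}$. Since $\|y\|_1\le2$, we get $\|Vy\|\le\|\Delta\|+2^{2-l}$.

The distance from $f-u$ to $E$ is therefore at most
$$\|Vy\|+\sum_{l'>l}\omega_{l'}\|W_{l'}\Delta\|\le2\|\Delta\|+6\cdot2^{-l}.$$
Adding $\|P_E(f-u)\|$ and inserting the bound for $\|\Delta\|$ proves the lemma. ∎

Consequently, for every hypothesis in $\rho K$, condition (3.1) holds with some $Q$ and $\delta$ such that $\delta^2+\|Q\|_{HS}/n\le C\mathcal E$, where
$$\mathcal E=\begin{cases}\rho^2,&n\rho^2<h^{1/2},\\ \omega_l^{-2}\rho^{2/3}h^{1/3}n^{-2/3},&h^{1/2}\le n\rho^2\le h^2,\\ h/n,&n\rho^2>h^2.\end{cases}\tag{4.2}$$
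In the middle case $l\in\{0,\dots,L\}$ is defined by $8^l\le n\rho^2h^{-1/2}<8^{l+1}$, and we assume $\omega_l>0$. Indeed, in the first case take $Q=0$. In the second take $Q=18\omega_l^{-2}P_E$ and $\delta^2=200\rho^24^{-l}$. In the third let $Q$ be the projection onto the span of $K$.

**Lemma 4.2.** *Given the weights and $\rho\le1/4$, the matrix $V$ can be chosen so that, in all three models, the set $\rho K$ has*
$$r_n^{\rm two}\ge\rho\quad\text{and}\quad r_n^{\rm sym}\ge\rho\qquad\text{for all }n\le h/(400\rho^2).$$
*In white noise this holds for all $n\le h/(20\rho^2)$.*

*Proof.* Consider first the Poisson and Gaussian models of size $N=h/(20\rho^2)$, and put $\tau=N\rho^2=h/20$. In both models the likelihood ratios with respect to the zero parameter satisfy $\mathbf E_0\Lambda_f\Lambda_g=\exp(N\langle f,g\rangle)$. Observations on disjoint intervals are independent.

Draw an index $i$ and a sign $\varepsilon$ uniformly, and compare the two mixtures
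$$f=g=\rho w_i\qquad\text{and}\qquad f=\rho(\varepsilon v_i+w_i),\quad g=\rho w_i .$$
In the second, $\|f-g\|=\rho$.

Let $Z$ consist of both observations on $(1/2,1)$. Its law is the same under the two mixtures and does not depend on $V$. Let $p_i=p_i(Z)$ be the posterior probability of $i$. Apart from $Z$, only the first observation on $(0,1/2)$ is informative. Conditioning on $Z$, we find that the chi-squared divergence of the mixtures satisfies
$$1+\chi^2=\mathbf E\sum_{i,j}p_ip_j\cosh\big(\tau\langle v_i,v_j\rangle\big).$$

Let $\Lambda_i$ be the likelihood ratio of $Z$ given $i$. Since $\|w_i\|\le1$, we have $\mathbf E_0\Lambda_i^2\le e^{2\tau}$. Therefore
$$\mathbf E\sum_ip_i^2\le\mathbf E\max_ip_i=2^{-h}\,\mathbf E_0\max_i\Lambda_i\le2^{-h}\Big(\sum_i\mathbf E_0\Lambda_i^2\Big)^{1/2}\le2^{-h/2}e^{\tau}.$$

Now let the signs in $V$ be independent and random. For $i\ne j$, the product $\langle v_i,v_j\rangle$ is the mean of $D_L\ge h^2$ independent signs. So $\mathbf E_V\cosh(\tau\langle v_i,v_j\rangle)\le\exp(\tau^2/(2D_L))\le e^{1/800}$, and
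$$\mathbf E_V\chi^2\le e^{1/800}-1+2^{-h/2}e^{h/10}\le0.002 .$$
In each of the two models, $\chi^2>0.01$ has probability at most $0.2$. Property (4.1) fails with probability at most $1/2$. Hence some matrix $V$ of level $L$ has $\chi^2\le0.01$ in both models. The mixtures are then at total variation distance at most $0.05$, so the errors of any two-sample test add up to at least $0.95$.

Keeping only the first observation on $(0,1/2)$, we get the same bound for testing $0$ versus the points $\pm\rho v_i$. These points lie in $(\rho K)^{\rm sym}$, because $\rho(w_i\pm v_i)\in\rho K$.

Both bounds persist for smaller sizes. By (P), for density samples of size $n\le N/20$ the errors add up to at least $0.95-4\cdot0.06>1/2$. ∎

### 4.2 Proof of Theorem 2.2

Let $h$ be the smallest power of $4$ with $h\ge400n\rho^2$. Put $\omega_l=1$ for the level that (4.2) assigns to the sample size $m$, or for any level if $m$ is outside the middle range. Set the other weights to zero.

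Take $U=\rho K$ with $V$ from Lemma 4.2. Then $r_n^{\rm two}\ge\rho$ and $r_n^{\rm sym}\ge\rho$. With $\omega_l=1$, the quantity (4.2) is the least of its three expressions. Since $h\asymp n\rho^2$, Lemmas 3.1 and 3.2 give
$$r_m\le C\min\big\{\rho,\ \rho^{2/3}n^{1/6}m^{-1/3},\ \rho\,n^{1/2}m^{-1/2}\big\}.$$
Each of the three terms on the right of (2.1) is therefore at most $C\rho$. ∎

### 4.3 Proof of Theorem 2.3

In this proof constants may depend on $a$. Put $\kappa=1/b(a)-2>0$. Then
$$2a=\frac4{4+\kappa}\quad(\kappa\ge2),\qquad2a=\frac{2+\kappa}{2+2\kappa}\quad(\kappa\le2),$$
and $\kappa=2$ corresponds to $a=1/3$.

For $j\ge1$ let $\rho_j=2^{-j-2}$, $L_j=\lceil\kappa j/2\rceil+3$ and $h_j=4^{L_j}\asymp2^{\kappa j}$. Let $K_j$ be the basic polytope with $h=h_j$ and weights
$$\omega_{jl}=\begin{cases}\tfrac12(l+1)^{-2},&\kappa>2,\\ \tfrac12(L_j-l+1)^{-2},&\kappa<2,\\ (L_j+1)^{-1},&\kappa=2.\end{cases}$$
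Choose its matrix $V$ by Lemma 4.2 for $\rho=\rho_j$, and place different $K_j$ in mutually orthogonal subspaces as in subsection 4.1. The set
$$U=\sum_{j\ge1}\rho_jK_j$$
is compact and convex. It lies in $\mathbb F$, because $\sqrt2\sum_j\rho_j<1/2$.

*Lower bounds for $r_n^{\rm two}$ and $r_n^{\rm sym}$.* Since $\rho_jK_j\subset U$, both radii are at least $\rho_j$ whenever $n\le h_j/(400\rho_j^2)\asymp2^{(2+\kappa)j}$. So both are at least $cn^{-1/(2+\kappa)}=cn^{-b(a)}$.

*Upper bound for $r_n$.* Fix $u\in U$, and let $\mathcal E_j$ be the quantity (4.2) for $\rho_jK_j$. By orthogonality we can add the inequalities (3.1) for the separate blocks. Only finitely many of the operators $Q$ are nonzero. Lemmas 3.1 and 3.2 give $r_n^2\le C\sum_j\mathcal E_j$.

Put
$$j_1=\frac{\log_2n}{2+2\kappa},\qquad j_2=\frac{\log_2n}{2+\kappa/2},\qquad g(j)=2^{(\kappa-2)j/3}n^{-2/3}.$$
Up to bounded shifts of the endpoints, the three cases of (4.2) are $j>j_2$, $j_1\le j\le j_2$ and $j<j_1$. The first and third ranges give geometric sums, bounded respectively by constant multiples of
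$$4^{-j_2}=n^{-4/(4+\kappa)}=g(j_2)\qquad\text{and}\qquad2^{\kappa j_1}/n=n^{-(2+\kappa)/(2+2\kappa)}=g(j_1).$$
In the middle range $\mathcal E_j\le C\omega_{jl}^{-2}g(j)$, where the level $l$ used in (4.2) satisfies
$$l\le C(1+|j_2-j|),\qquad L_j-l\le C(1+|j-j_1|).$$

If $\kappa>2$, then $g$ increases geometrically and $\omega_{jl}^{-2}\le C(1+|j_2-j|)^4$. The whole sum is $O(g(j_2))=O(n^{-2a})$.

If $\kappa<2$, then $g$ decreases geometrically and $\omega_{jl}^{-2}\le C(1+|j-j_1|)^4$. The whole sum is $O(g(j_1))=O(n^{-2a})$.

If $\kappa=2$, then $g=n^{-2/3}$. The middle range has $O(\log n)$ terms, each with $\omega_{jl}^{-2}=O(\log^2n)$, so the sum is $O(n^{-2/3}\log^3n)$.

*Matching bounds for $a\ne1/3$.* Corollary 2.2 shows that $r_n^{\rm two}$ and $r_n^{\rm sym}$ are $O(n^{-b(a)})$. The left-hand side of (3.6) is bounded away from zero, so $r_m\ge cm^{-a}$. ∎

## 5 Proofs of Theorem 2.6 and Proposition 2.1

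*Proof of Theorem 2.6.* Take $h$, $l$, $V$ and $W_l$ from the proof of Theorem 2.2 with $m=n$, so that $h\asymp n\rho^2$ and $4^l\asymp h^{1/3}$. Replace the weight $\omega_l=1$ by a large number $\Omega$:
$$U=\Big\{\rho(V\theta+\Omega W_l\pi):\ |\theta_i|\le\pi_i,\ \sum_i\pi_i\le1\Big\}.$$
The points $\pm\rho v_i$ still belong to $U^{\rm sym}$. The proof of Lemma 4.2 gives $r_n^{\rm sym}\ge r_{2n}^{\rm sym}\ge\rho$.

Let $f$ and $g$ correspond to $(\theta,\pi)$ and $(\theta',\pi')$, and put $\bar\pi=(\pi+\pi')/2$. The projection of $(Y+Y')/2$ onto the range of $W_l$ equals $\rho\Omega W_l\bar\pi$ plus a Gaussian vector whose law does not depend on $\Omega$. Let $\hat\pi$ be a least squares estimator of $\bar\pi$ over $\{\pi\ge0,\ \sum_i\pi_i\le1\}$. For large $\Omega$, uniformly in $f$ and $g$, we have $\|W_l(\hat\pi-\bar\pi)\|\le2^{-l}$ with probability at least $0.99$. On this event (4.1) gives $\|\hat\pi-\bar\pi\|\le3\cdot2^{-l}$.

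Let $A=\{i:\hat\pi_i\ge4^{-l}\}$, and let $E$ be spanned by the $v_i$, $i\in A$, and the range of $W_l$. Then $\dim E\le C4^lh$. The restriction $y$ of $\theta-\theta'$ to the complement of $A$ satisfies $|y_i|\le2\bar\pi_i$. On the same event, therefore, $\|y\|\le8\cdot2^{-l}$ and $\|Vy\|\le10\cdot2^{-l}$. This gives
$$\|f-g\|^2\le\|P_E(f-g)\|^2+100\rho^24^{-l}.$$

The subspace $E$ is independent of $Y-Y'$. Apply the test of Lemma 3.1 with $Q=P_E$ to $Y-Y'$. Its errors add up to at most $0.41$, and we obtain
$$(r_n^{\rm two})^2\le C\big(\rho^24^{-l}+2^l\sqrt h/n\big)\le C\rho^{4/3}n^{-1/3}.$$
Since $r_n\le r_n^{\rm two}$ and $\rho\le r_n^{\rm sym}\le C(r_n+n^{1/4}r_n^{3/2})$, all the matching bounds follow. ∎

*Proof of Proposition 2.1.* (i) Assume $u=0$. The closed sets $F_k=\{f\in U:-f/k\in U\}$, $k\ge1$, cover $U$. By Baire's theorem, some $F_k$ contains a neighbourhood in $U$ of some point $f_0$. Since $U$ is bounded, there is $\tau\in(0,1)$ such that $g=(1-\tau)f_0+\tau f\in F_k$ for all $f\in U$. By convexity,
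$$-\frac{\tau f}{k+1-\tau}=\frac{k(-g/k)+(1-\tau)f_0}{k+1-\tau}\in U .$$
Thus $-\lambda U\subset U$ for $\lambda=\tau/(k+1-\tau)$, and so $\lambda U^{\rm sym}\subset U$.

In white noise, an observation of $x$ can be turned into an observation of $u+\lambda x$ of the same size by scaling, shifting and adding noise. Hence $\lambda r_n^{\rm sym}\le r_n(U,u)$. The other inequalities were noted in Section 2.

(ii) Let $\varphi_1,\varphi_2,\dots$ be the Rademacher functions. Let $U$ consist of the functions $\frac14\sum_ix_i\varphi_i$, where $x$ has finite support, $\sum_ix_i=0$ and $x_i\ge-2^{-i}$. Then $\|x\|_1\le2$, so $U$ is a convex subset of $\mathbb F$. The point $0$ is internal, because the supports are finite. The set contains all the functions $(\varphi_i-\varphi_1)/8$, so it is not relatively compact.

For every $k$,
$$\|x\|\le\|x\|_1=2\sum_i\max\{-x_i,0\}\le2\sum_{i\le k}|x_i|+2^{1-k}.$$
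So (3.1) holds at $u=0$ with $\delta^2=4^{-k}$ and with $Q$ equal to $8k$ times the projection onto the span of $\varphi_1,\dots,\varphi_k$. Lemmas 3.1 and 3.2 give $r_n(U,0)^2\le C(4^{-k}+k^{3/2}/n)$. Take $k=\lceil\log_2n\rceil$. ∎
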